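\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb P\left[#1\right]}
\newcommand{\Var}[1]{\mathrm{Var}\left[#1\right]}
\newcommand{\Qinv}[1]{Q^{-1}\left(#1\right)}
\newcommand{\dist}{\mathsf d}

\title{A short proof of the Gaussian approximation\\ for fixed-length lossy compression of memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kostina and Verd\'u showed that, for a stationary memoryless source with separable distortion, the least rate at blocklength $n$, distortion $d$ and excess-distortion probability $\epsilon$ is $R(d)+\sqrt{V(d)/n}\,\Qinv{\epsilon}$, up to an explicit remainder of order $\frac{\log n}{n}$. This paper gives a short proof of their theorem on arbitrary alphabets. The refined lossy asymptotic equipartition property, which is the hard part of the original proof, is replaced by the observation that a walk with bounded steps cannot jump over a wide enough interval. We assume that the distortion measure is finite-valued, that $d_{\min}<d<d_{\max}$, that an optimal test channel exists, and that the $d$-tilted information has a finite third moment. The original hypotheses imply these. The remainder is at most $\frac{\log n}{2n}+O\left(\frac1n\right)$ in absolute value, which recovers the original lower bound and sharpens the upper bound.
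\end{abstract}

\begin{IEEEkeywords}
achievability, Bernoulli decomposition, dispersion, finite blocklength regime, lossy source coding, rate-distortion.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

The rate-distortion function $R(d)$ describes lossy compression in the limit of long blocks. At a given blocklength $n$, the relevant quantity is the least rate $R(n,d,\epsilon)$ at which the distortion exceeds $d$ with probability at most $\epsilon$. For stationary memoryless sources with separable distortion, under regularity conditions that include a ninth moment of the distortion, Kostina and Verd\'u \cite[Theorem 12]{KV} proved that
\begin{equation}
R(n,d,\epsilon)=R(d)+\sqrt{\frac{V(d)}{n}}\,\Qinv{\epsilon}+\theta_n, \label{eq:expansion}
\end{equation}
where $V(d)$ is the variance of the $d$-tilted information, $Q$ is the standard Gaussian tail function, and
\begin{equation}
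-\frac12\frac{\log n}{n}+O\left(\frac1n\right)\le\theta_n\le C\frac{\log n}{n}+\frac{\log\log n}{n}+O\left(\frac1n\right) \label{eq:KVremainder}
\end{equation}
with an explicit source-dependent constant $C\ge\frac12$. The lower bound has a short proof. Nearly all the work goes into the upper bound, where one must estimate the probability that a random codeword falls within distortion $d$ of the source block.

This paper obtains the upper bound by an elementary argument. For each source letter, draw two reproductions from the optimal test channel, and discard the second if their distortions differ by more than a constant $\tau$. Start from the better choice in every position, and switch to the worse one, one position at a time. With high probability the total distortion starts below $nd$ and ends above it. It must then visit $(nd-\tau,nd]$, and it does so after $K=\frac n2+O(\sqrt n)$ switches. Averaging over the order of the switches gives this visit the weight $2^{-n}\binom nK$, which is of order $n^{-1/2}$. This is the estimate that random coding needs.

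The argument gives \eqref{eq:KVremainder} with $C$ replaced by $\frac12$ and without the $\log\log n$ term. In place of the ninth moment of the distortion, it uses only the third moment of the tilted information.

Section \ref{sec:prelim} fixes the notation and the standing assumptions. Section \ref{sec:prior} describes the earlier proofs and the origin of our tools. Section \ref{sec:bounds} proves a converse and an achievability bound for each blocklength, and Section \ref{sec:gauss} deduces the Gaussian approximation. The Appendix proves the standard single-letter identities, so that no result of \cite{KV} is assumed.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Operational definitions}

The source alphabet $\mathcal A$ and the reproduction alphabet $\mathcal B$ are measurable spaces. Logarithms are natural, and $h$ is the binary entropy function. We assume throughout:
\begin{enumerate}[(i)]
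\item The source letters $X_1,X_2,\ldots$ are independent copies of $X\sim P_X$.
\item The distortion between blocks is $\frac1n\sum_{i=1}^n\dist(x_i,y_i)$, where $\dist\colon\mathcal A\times\mathcal B\to[0,\infty)$ is measurable.
\end{enumerate}

\begin{defn}
An $(n,M,d,\epsilon)$ code consists of an encoder $\mathcal A^n\to\{1,\ldots,M\}$ and a decoder $\{1,\ldots,M\}\to\mathcal B^n$, possibly randomized, for which the distortion between $X^n$ and its reproduction exceeds $d$ with probability at most $\epsilon$. If $M^\star$ is the least $M$ for which such a code exists, then $R(n,d,\epsilon)=\frac1n\log M^\star$.
\end{defn}

\subsection{Tilted information}

The rate-distortion function of the source is
\begin{equation}
R(d)=\inf_{P_{Y|X}\colon\ \E{\dist(X,Y)}\le d}I(X;Y). \label{eq:Rd}
\end{equation}
Let $d_{\min}=\inf\{d\colon R(d)<\infty\}$ and $d_{\max}=\inf_{y\in\mathcal B}\E{\dist(X,y)}$. The last standing assumption is:
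\begin{enumerate}
\item[(iii)] The level $d$ is fixed, $d_{\min}<d<d_{\max}$, and some test channel $P^\star_{Y|X}$ attains the infimum in \eqref{eq:Rd}.
\end{enumerate}
Let $(X,Y^\star)\sim P_XP^\star_{Y|X}$, and let $P_Y^\star$ be the law of $Y^\star$. An independent pair has mean distortion at least $d_{\max}$. Hence
\begin{equation}
X\text{ and }Y^\star\text{ are not independent}, \label{eq:dependent}
\end{equation}
and $R(d)>0$. It is convenient to measure the distortion from its target:
\begin{equation}
\rho(x,y)=\dist(x,y)-d.
\end{equation}

\begin{defn}[\cite{KV}]
With $\lambda=-R'(d)$, the $d$-tilted information in $x$ is
\begin{equation}
\jmath(x)=-\log\int e^{-\lambda\rho(x,y)}\,P_Y^\star(dy). \label{eq:j}
\end{equation}
\end{defn}

For a source block we write $J=\sum_{i=1}^n\jmath(X_i)$. The following optimality conditions go back to Csisz\'ar \cite{Csiszar} and are also the starting point of \cite{KV}. They are proved in the Appendix.

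\begin{lemma}
\label{lem:csiszar}
Under (i)--(iii), the derivative $R'(d)$ exists, $\lambda>0$, and
\begin{align}
&\frac{dP^\star_{Y|X=x}}{dP_Y^\star}(y)=e^{\jmath(x)-\lambda\rho(x,y)}\quad\text{for $P_X$-almost every }x, \label{eq:density}\\
&\E{\rho(X,Y^\star)}=0,\qquad\E{\jmath(X)}=R(d), \label{eq:means}\\
&\E{e^{\jmath(X)-\lambda\rho(X,y)}}\le1\quad\text{for every }y\in\mathcal B. \label{eq:dual}
\end{align}
\end{lemma}

\section{Prior work}
\label{sec:prior}

\subsection{Gaussian approximation on abstract alphabets}

The achievability proof in \cite{KV} rests on a lower bound for the probability of a distortion ball \cite[Lemma 2]{KV}. That bound builds on work of Yang and Zhang \cite{YZ} and of Dembo and Kontoyiannis \cite{DK}. Its proof \cite[Appendix D]{KV} has four steps.
\begin{enumerate}[1)]
\item The test channel is tilted again for each $x^n$, with a slope $\lambda(x^n)$ that makes the conditional mean distortion equal to $d$.
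\item A typical set, defined by seven conditions, controls this slope and the tilted moments. This uses two derivatives of an auxiliary rate-distortion function.
\item The Berry--Esseen theorem is applied conditionally on $x^n$ to bound from below the probability of a thin distortion shell.
\item A second-order expansion in the slope compares the resulting exponent with $J$.
\end{enumerate}
The monographs \cite{TanBook,ZM} base their treatments on the same lemma. Ta\c{s}\c{c}\i{} and Kostina \cite{TK} extend the method to independent letters that need not be identically distributed. For i.i.d.\ sources with positive dispersion they recover \eqref{eq:KVremainder}, with a sixth tilted moment in place of the ninth moment.

None of the four steps occurs in the proof below. Only the slope $\lambda$ is used, and the Berry--Esseen theorem is applied only to sums of the i.i.d.\ variables $\jmath(X_i)$, as it already is in the converse.

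\subsection{Finite alphabets}

Ingber and Kochman \cite{IK} found the dispersion of finite-alphabet sources independently of \cite{KV}, by the method of types. Li and Li \cite{LL} rederive it using type deviations and the Poisson matching lemma.

The closest result to our upper bound is due to Tan \cite{Tan}, who proved that $\theta_n=\frac{\log n}{2n}+O\left(\frac1n\right)$ when both alphabets are finite. In that setting his converse is stronger than the one here. His achievability proof uses a type-dependent slope, the ball estimate of \cite{YZ}, and the quantitative delta method of Pinelis and Molzon \cite{PM}. Two of its ideas also appear below: a quadratic correction to $J$ is averaged instead of being bounded on a typical set, and the random coding bound is integrated exactly to avoid the $\log\log n$ term.

\subsection{Origin of the tools}

Writing a random variable as a mixture of two-point laws is known as a Bernoulli decomposition; see Aizenman, Germinet, Klein and Warzel \cite{AGKW}. Together with Sperner's theorem, in the manner of Erd\H{o}s \cite{Erdos}, it gives \emph{upper} bounds on the probability that a sum falls in a short interval. Averaging over maximal chains of subsets is Lubell's proof of Sperner's theorem \cite{Lubell}. We use these ideas in the opposite direction: an antichain meets each chain at most once, whereas our target interval is met by most chains at least once. Finally, bounding the effect of a nonlinear remainder through the concentration function of the linear part is a standard device in normal approximation; see Chen and Shao \cite{CS}.

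\section{Finite blocklength bounds}
\label{sec:bounds}

\subsection{Converse bound}

The following is the converse of \cite[Theorem 7]{KV} for a memoryless source. The argument is theirs.

\begin{thm}[Converse]
\label{thm:C}
Under (i)--(iii), every $(n,M,d,\epsilon)$ code satisfies, for all real $t$,
\begin{equation}
\epsilon\ge\Prob{J\ge t}-Me^{-t}. \label{eq:C}
\end{equation}
\end{thm}

\begin{proof}
Let $c_1,\ldots,c_M\in\mathcal B^n$ be the codewords. If the decoder is randomized, draw its $M$ outputs in advance, independently of the source. On the event $F$ that the distortion is at most $d$, some $m$ has $\sum_i\rho(X_i,c_{m,i})\le0$. By independence and \eqref{eq:dual},
\begin{equation}
\E{e^J1_F}\le\sum_{m=1}^M\E{\prod_{i=1}^ne^{\jmath(X_i)-\lambda\rho(X_i,c_{m,i})}}\le M.
\end{equation}
Therefore $\Prob{J\ge t}\le\Prob{F^c}+e^{-t}\E{e^J1_F}\le\epsilon+Me^{-t}$.
\end{proof}

\subsection{Achievability bound}

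We first represent the distortion of the optimal test channel as a fair choice between a lower value $U$ and an upper value $U+G$, with a bounded gap $G$.

\begin{lemma}[Two choices]
\label{lem:pair}
Under (i)--(iii), there are constants $\tau,\mu>0$ and real random variables $U,G$, jointly distributed with $X$, such that:
\begin{enumerate}[(a)]
\item if $\beta$ is a fair bit independent of $(X,U,G)$, then $(X,U+\beta G)$ has the same law as $(X,\rho(X,Y^\star))$;
\item $0\le G\le\tau$, $\E{G}=2\mu$ and $\E{U}=-\mu$;
\item if $\E{\jmath(X)^2}<\infty$, then $\E{U^2}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_1,\rho_2$ be conditionally independent copies of $\rho(X,Y^\star)$ given $X$. Suppose that $\rho_1=\rho_2$ almost surely. Then, for almost every $x$, the function $\rho(x,\cdot)$ is almost surely constant under $P^\star_{Y|X=x}$, and hence under the equivalent measure $P_Y^\star$. The density \eqref{eq:density} then equals $1$, contrary to \eqref{eq:dependent}. So we can fix $\tau$ with $\Prob{0<|\rho_1-\rho_2|\le\tau}>0$. Put
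\begin{equation}
(U,G)=\begin{cases}
\left(\min\{\rho_1,\rho_2\},\ |\rho_1-\rho_2|\right)&\text{if }|\rho_1-\rho_2|\le\tau,\\
(\rho_1,\ 0)&\text{otherwise},
\end{cases}
\end{equation}
and $\mu=\frac12\E{G}>0$. For bounded measurable $f$,
\begin{equation}
f(X,U)+f(X,U+G)=2f(X,\rho_1)+\bigl(f(X,\rho_2)-f(X,\rho_1)\bigr)1\{|\rho_1-\rho_2|\le\tau\}.
\end{equation}
The last term has mean zero by symmetry, which proves (a). Then \eqref{eq:means} gives $\E{U}+\frac12\E{G}=0$, which proves (b).

By \eqref{eq:density}, $\E{e^{\lambda\rho_1-\jmath(X)}}=1$, so $(\lambda\rho_1-\jmath(X))^+$ has moments of all orders. Part (c) follows from
\[
-\lambda d\le\lambda U\le\lambda\rho_1\le\jmath(X)+(\lambda\rho_1-\jmath(X))^+. \qedhere
\]
\end{proof}

\begin{example}
For fair bits under Hamming distortion, the optimal test channel makes an error with probability $d$. With $\tau=1$, the gap $G$ indicates that exactly one of the two draws is in error, $U+d$ indicates that both are, and $\mu=d(1-d)$.
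\end{example}

Let $(X_i,U_i,G_i)$, $1\le i\le n$, be independent copies of $(X,U,G)$. Define
\begin{align}
S_k&=\sum_{i=1}^nU_i+\sum_{i=1}^kG_i,\qquad0\le k\le n, \label{eq:S}\\
L&=\sum_{k=0}^n2^{-n}\binom nk\,1\{-\tau<S_k\le0\}. \label{eq:L}
\end{align}
Thus $S_k$ is the total distortion minus $nd$ after the first $k$ positions have been switched to their upper values.

\begin{thm}[Achievability]
\label{thm:A}
Under (i)--(iii), for all positive integers $n$ and $M$ there is an $(n,M,d,\epsilon')$ code with
\begin{equation}
\epsilon'\le\E{\exp\left(-Me^{-J-\lambda\tau}L\right)}. \label{eq:A}
\end{equation}
\end{thm}

\begin{proof}
We begin with the usual random code, as in \cite{KV}. Draw $M$ codewords independently from $(P_Y^\star)^n$, and encode to a nearest one. Let $p(x^n)$ be the probability that a single codeword is within distortion $d$ of $x^n$. Some codebook does at least as well as the average, and for that codebook
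\begin{equation}
\epsilon'\le\E{(1-p(X^n))^M}\le\E{e^{-Mp(X^n)}}. \label{eq:rc}
\end{equation}
Pass $X^n$ through the memoryless channel $P^\star_{Y|X}$, and let $S=\sum_i\rho(X_i,Y_i^\star)$. By \eqref{eq:density}, almost surely,
\begin{equation}
p(X^n)=\E{e^{-J+\lambda S}\,1\{S\le0\}\,\middle|\,X^n}\ge e^{-J-\lambda\tau}\,\Prob{-\tau<S\le0\,\middle|\,X^n}. \label{eq:shell}
\end{equation}

By Lemma \ref{lem:pair}(a), the joint law of $(X^n,S)$ is unchanged if $S$ is replaced by $\sum_{i=1}^nU_i+\sum_{i\in A}G_i$, where $A$ is a uniformly random subset of $\{1,\ldots,n\}$, independent of the triples. Generate this subset as $A=\{\pi(1),\ldots,\pi(N)\}$, where $\pi$ is a uniformly random permutation and $N$ is an independent binomial$(n,\frac12)$ variable. Summing over the values of $N$ gives
\begin{equation}
\Prob{-\tau<S\le0\,\middle|\,X^n}=\E{L_\pi\,\middle|\,X^n}, \label{eq:chain}
\end{equation}
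where $L_\pi$ is \eqref{eq:L} computed from the triples taken in the order $\pi(1),\ldots,\pi(n)$. By \eqref{eq:rc}--\eqref{eq:chain} and Jensen's inequality conditionally on $X^n$,
\begin{equation}
\epsilon'\le\E{\exp\left(-Me^{-J-\lambda\tau}L_\pi\right)}.
\end{equation}
Reordering the triples changes neither their joint law nor the value of $J$. Hence $(J,L_\pi)$ has the same law as $(J,L)$, and \eqref{eq:A} follows.
\end{proof}

\section{Gaussian approximation}
\label{sec:gauss}

\subsection{Main result}

\begin{thm}[Gaussian approximation]
\label{thm:main}
Assume (i)--(iii) and
\begin{enumerate}
\item[(iv)] $\E{|\jmath(X)|^3}<\infty$.
\end{enumerate}
Let $V(d)=\Var{\jmath(X)}$, which may be zero. For each fixed $0<\epsilon<1$, as $n\to\infty$,
\begin{equation}
R(n,d,\epsilon)=R(d)+\sqrt{\frac{V(d)}{n}}\,\Qinv{\epsilon}+\theta_n,\qquad|\theta_n|\le\frac12\frac{\log n}{n}+O\left(\frac1n\right). \label{eq:main}
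\end{equation}
\end{thm}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 12]{KV}. The hypotheses of that theorem include (i)--(iii) and the finiteness of the ninth moment of $\dist$ under $P_X\times P_Y^\star$. This moment condition implies (iv), since Jensen's inequality in \eqref{eq:j} gives
\begin{equation}
0\le\jmath(x)+\lambda d\le\lambda\int\dist(x,y)\,P_Y^\star(dy).
\end{equation}
The constant $C$ of \cite{KV} is $\frac12$ plus a nonnegative ratio, so \eqref{eq:main} implies \eqref{eq:KVremainder}. Also, \eqref{eq:main} shows that $n\bigl((R(n,d,\epsilon)-R(d))/\Qinv{\epsilon}\bigr)^2\to\Var{\jmath(X)}$ for every $\epsilon\ne\frac12$. This identifies $\Var{\jmath(X)}$ with the rate-dispersion function as it is defined operationally in \cite{KV}.
\end{remark}

\begin{remark}
The coefficient $\frac12$ in the upper bound on $\theta_n$ cannot be lowered in general. It is exact for fair bits under Hamming distortion \cite{KV}, and more generally for finite alphabets \cite{Tan}.
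\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We use three textbook facts.

\emph{The Berry--Esseen theorem} \cite[Ch.~XVI.5]{Feller}. If (iv) holds and $V(d)>0$, there is a constant $b$ such that, for all $m\ge1$ and all real $t$,
\begin{equation}
\left|\Prob{\sum_{i=1}^m\jmath(X_i)>t}-Q\left(\frac{t-mR(d)}{\sqrt{mV(d)}}\right)\right|\le\frac b{\sqrt m}. \label{eq:BE}
\end{equation}

\emph{Doob's inequality} \cite[Sec.~4.4]{Durrett}. If $\xi_1,\ldots,\xi_m$ are independent, centered and square integrable, then
\begin{equation}
\E{\max_{k\le m}\left(\xi_1+\cdots+\xi_k\right)^2}\le4\sum_{i=1}^m\E{\xi_i^2}. \label{eq:doob}
\end{equation}

\emph{A binomial estimate.} For $0\le k\le n$,
\begin{equation}
2^{-n}\binom nk\ge\frac1{\sqrt{2n}}\exp\left(-\frac{(2k-n)^2}{n}\right). \label{eq:binom}
\end{equation}
This is clear for $k\in\{0,n\}$. For other $k$ it follows from Stirling's bound $\binom nk\ge\sqrt{n/(8k(n-k))}\,e^{nh(k/n)}$ \cite[Lemma 17.5.1]{CT}, because $k(n-k)\le n^2/4$ and because $\log u\le u-1$ gives $\log2-h(q)\le(2q-1)^2$.

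The next lemma bounds $L$ by locating the point where the walk $S_k$ crosses zero. Let $n\ge2$, and split the block into the halves $I_1=\{1,\ldots,\lfloor n/2\rfloor\}$ and $I_2=\{\lfloor n/2\rfloor+1,\ldots,n\}$. We track the two halves separately, so that each error term is independent of half of the sum $J$.

\begin{lemma}[Crossing]
\label{lem:cross}
Under (i)--(iv), there are a constant $c$, independent of $n$, and random variables $\Delta_1,\Delta_2\ge0$ with the following properties. Each $\Delta_a$ depends only on the triples indexed by $I_a$ and satisfies $\E{\Delta_a}\le c$. With $\Delta=\max\{\Delta_1,\Delta_2\}$,
\begin{equation}
L\ge\frac{e^{-\Delta}}{\sqrt{2n}}\qquad\text{whenever }\Delta\le n. \label{eq:cross}
\end{equation}
\end{lemma}

\begin{proof}
For $a=1,2$, let
\begin{equation}
T_a=\Bigl|\sum_{i\in I_a}(U_i+\mu)\Bigr|+\max_{0\le k\le n}\Bigl|\sum_{i\in I_a,\ i\le k}(G_i-2\mu)\Bigr|,\qquad\Delta_a=\frac{(\tau+2T_a)^2}{\mu^2n}.
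\end{equation}
By Lemma \ref{lem:pair} and \eqref{eq:doob}, $\E{T_a^2}\le n\,(2\Var{U}+8\Var{G})$ with both variances finite. So $\E{\Delta_a}$ is bounded in $n$. With $T=\max\{T_1,T_2\}$, definition \eqref{eq:S} gives
\begin{equation}
|S_k-\mu(2k-n)|\le2T,\qquad0\le k\le n. \label{eq:line}
\end{equation}

If $\Delta\le n$, then $2T<\mu n$, and \eqref{eq:line} gives $S_0<0<S_n$. Let $K$ be the last index with $S_K\le0$. Since $0<S_{K+1}\le S_K+\tau$, we have $-\tau<S_K\le0$, and hence $L\ge2^{-n}\binom nK$. By \eqref{eq:line} again, $\mu|2K-n|\le\tau+2T$, that is, $(2K-n)^2/n\le\Delta$. Now apply \eqref{eq:binom}.
\end{proof}

In both parts of the proof we use $\Qinv{\epsilon+O(n^{-1/2})}=\Qinv{\epsilon}+O(n^{-1/2})$.

\begin{proof}[Proof of the converse part of Theorem \ref{thm:main}]
Consider any $(n,M,d,\epsilon)$ code. If $V(d)>0$, take $t=\log M+\frac12\log n$ in \eqref{eq:C}. By \eqref{eq:BE},
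\begin{equation}
Q\left(\frac{t-nR(d)}{\sqrt{nV(d)}}\right)\le\epsilon+\frac{b+1}{\sqrt n},
\end{equation}
and so $\log M\ge nR(d)+\sqrt{nV(d)}\,\Qinv{\epsilon}-\frac12\log n+O(1)$.

If $V(d)=0$, then $J=nR(d)$ almost surely. Taking $t=nR(d)$ in \eqref{eq:C} gives $\log M\ge nR(d)+\log(1-\epsilon)$.
\end{proof}

\begin{proof}[Proof of the achievability part of Theorem \ref{thm:main}]
For $t\ge0$, apply Theorem \ref{thm:A} with $M=\lceil\sqrt{2n}\,e^{t+\lambda\tau}\rceil$, so that $\log M=t+\frac12\log n+O(1)$. It suffices to obtain $\epsilon'\le\epsilon$, for all large $n$, with
\begin{equation}
t=nR(d)+\sqrt{nV(d)}\,\Qinv{\epsilon}+O(1). \label{eq:goal}
\end{equation}
Such a $t$ is positive for large $n$, because $R(d)>0$.

Let $Z$ be exponential with mean $1$ and independent of the triples. The right side of \eqref{eq:A} equals $\Prob{Z>Me^{-J-\lambda\tau}L}$. By Lemma \ref{lem:cross}, Markov's inequality and $e^u\ge u$,
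\begin{equation}
\epsilon'\le\Prob{\Delta>n}+\Prob{Z>e^{t-J-\Delta}}\le\frac{2c}{n}+\Prob{J+\Delta+Z>t}. \label{eq:eps}
\end{equation}

If $V(d)=0$, take $t=nR(d)+2(2c+1)/\epsilon$. Since $J=nR(d)$ and $\E{\Delta+Z}\le2c+1$, the last probability in \eqref{eq:eps} is at most $\epsilon/2$. So $\epsilon'\le\epsilon$ once $n\ge4c/\epsilon$.

Now let $V(d)>0$. Since $\Delta$ equals $\Delta_1$ or $\Delta_2$,
\begin{equation}
\Prob{J+\Delta+Z>t}\le\Prob{J>t}+\sum_{a=1}^2\Prob{t-\Delta_a-Z<J\le t}. \label{eq:split}
\end{equation}
In the $a$th term, condition on $Z$ and on the triples indexed by $I_a$. The interval is then fixed and has length $\Delta_a+Z$. The variable $J$ is a constant plus the sum of $m=n-|I_a|\ge n/3$ independent copies of $\jmath(X)$. Apply \eqref{eq:BE} at both ends of the interval, bound the standard Gaussian density by $1/\sqrt{2\pi}$, and average:
\begin{equation}
\Prob{t-\Delta_a-Z<J\le t}\le\frac{\E{\Delta_a+Z}}{\sqrt{2\pi mV(d)}}+\frac{2b}{\sqrt m}\le\left(\frac{c+1}{\sqrt{2\pi V(d)}}+2b\right)\sqrt{\frac3n}. \label{eq:strip}
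\end{equation}
Combining \eqref{eq:eps}--\eqref{eq:strip} with \eqref{eq:BE} for $\Prob{J>t}$, we find a constant $c'$, independent of $n$ and $t$, such that
\begin{equation}
\epsilon'\le Q\left(\frac{t-nR(d)}{\sqrt{nV(d)}}\right)+\frac{c'}{\sqrt n}.
\end{equation}
For large $n$, the choice $t=nR(d)+\sqrt{nV(d)}\,\Qinv{\epsilon-c'/\sqrt n}$ gives $\epsilon'\le\epsilon$ and satisfies \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

The achievability part of the Gaussian approximation does not require a test channel tuned to each source block. Two draws per letter from one optimal test channel leave enough freedom to meet the distortion threshold to within a constant. The cost is the logarithm of one binomial probability, which is at most $\frac12\log n$ plus a term of bounded mean, except on an event of probability $O(1/n)$. Under (i)--(iv), this proves the theorem of Kostina and Verd\'u with a smaller remainder, and with the same moment condition for both of its parts. The gap between the coefficients $-\frac12$ and $\frac12$, which \cite{Tan} closes for finite alphabets, is not closed here for general alphabets.

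\appendix[Proof of Lemma \ref{lem:csiszar}]

This is the standard variational argument; see \cite{Csiszar}. The function $R(\cdot)$ is convex, nonincreasing and finite near $d$. Let $-\lambda\le0$ be the slope of any supporting line at $d$, and define $\jmath$ by \eqref{eq:j} with this $\lambda$.

\emph{The slope is nonzero.} Fix $y_0\in\mathcal B$ and let $E_s=\{\dist(X,y_0)>s\}$. Consider the channel that follows $P^\star_{Y|X}$ on $E_s$ and outputs $y_0$ otherwise. Its mean distortion is at most $s+d$. Its mutual information is at most
\[
h(\Prob{E_s})+\E{D\bigl(P^\star_{Y|X}(\cdot|X)\,\|\,P_Y^\star\bigr)1_{E_s}},
\]
which tends to $0$ as $s\to\infty$. So $R(s+d)\to0<R(d)$, and $\lambda>0$. By the supporting line, every test channel satisfies
\begin{equation}
I(X;Y)+\lambda\E{\rho(X,Y)}\ge R(d). \label{eq:support}
\end{equation}

\emph{Proof of \eqref{eq:density} and \eqref{eq:means}.} For a probability measure $\nu$ on $\mathcal B$, let
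\[
\jmath_\nu(x)=-\log\int e^{-\lambda\rho(x,y)}\,\nu(dy)\in[-\lambda d,\infty),
\]
and let $W_\nu$ be the channel with density $e^{\jmath_\nu(x)-\lambda\rho(x,y)}$ with respect to $\nu$. For any channel $W$ with input $X$ and output $Y$, the chain rule for densities gives
\begin{equation}
D(W\|\nu|P_X)+\lambda\E{\rho(X,Y)}=D(W\|W_\nu|P_X)+\E{\jmath_\nu(X)}. \label{eq:gibbs}
\end{equation}
All four terms are bounded below, so the identity is valid in $(-\infty,\infty]$. Take $W=W_\nu$. Since $D(W\|\nu|P_X)\ge I(X;Y)$, \eqref{eq:support} yields
\begin{equation}
\E{\jmath_\nu(X)}\ge R(d)\quad\text{for every }\nu. \label{eq:jnu}
\end{equation}
Next take $W=P^\star_{Y|X}$ and $\nu=P_Y^\star$, for which $\jmath_\nu=\jmath$. Then
\[
R(d)\ge R(d)+\lambda\E{\rho(X,Y^\star)}=D(P^\star_{Y|X}\|W_\nu|P_X)+\E{\jmath(X)}\ge R(d).
\]
Equality holds throughout, which gives \eqref{eq:density} and \eqref{eq:means}.

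\emph{Proof of \eqref{eq:dual}.} Fix $y$ and put $H=e^{\jmath(X)-\lambda\rho(X,y)}$. For $0<s\le\frac12$, let $\nu=(1-s)P_Y^\star+s\delta_y$. By \eqref{eq:means} and \eqref{eq:jnu},
\[
\E{\tfrac1s\log\bigl(1+s(H-1)\bigr)}=\tfrac1s\,\E{\jmath(X)-\jmath_\nu(X)}\le0.
\]
The integrand on the left is at least $-2$ and tends to $H-1$ as $s\downarrow0$. Fatou's lemma gives $\E{H}\le1$.

\emph{Differentiability.} If there were two supporting slopes, \eqref{eq:density} would hold for both. Dividing one identity by the other would show that $\rho(x,\cdot)$ is $P_Y^\star$-almost surely constant for almost every $x$. The density \eqref{eq:density} would then equal $1$, contrary to \eqref{eq:dependent}. So the slope is unique, and $\lambda=-R'(d)$. \qed

\end{document}
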